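# Logic Cuts Can Shorten Branch-and-Cut Proofs Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Logic cuts, introduced by Hooker, Yan, Grossmann and Raman, may remove feasible points from a mixed 0-1 program but preserve its optimal value. We construct acyclic processing networks, of size polynomial in $n$ and with positive fixed charges, that are solved by a split-branching tree of size linear in the network once their simplest logic cuts are added. Without these cuts, every branch-and-cut proof in the original variables has size $2^{\Omega(\sqrt n)}$. Such a proof may take cuts from arbitrary disjunctions on the 0-1 variables and branch on any disjunction of halfspaces, and its size is the total number of terms it uses. The gain cannot be had by branching on single variables. On every processing network, a variable-branching tree with implicational logic cuts is polynomially simulated by valid disjunctive cuts. Finally, a second family of networks requires size $2^{\Omega(\sqrt n)}$ even when every linear logic cut is supplied free.

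## 1 Introduction

There are two ways to strengthen a mixed integer model by adding constraints. A valid cut retains every feasible solution. A *logic cut* may also discard solutions that are dominated, such as a plant design that pays for equipment no material can reach. Hooker, Yan, Grossmann and Raman [10] defined logic cuts and identified an easily generated family of them, the *premiere cuts*, for processing networks with fixed charges. They reported large savings and proposed logic cuts as a complement to convexification methods such as lift-and-project [1] and the Sherali–Adams hierarchy [14].

Their proposal raises a basic question. Do logic cuts add deductive power, or could well-chosen valid cuts always do the same work? Experiments cannot decide this, since one must rule out every choice of cuts and branches.

This paper answers the question for disjunctive cuts, a class that includes Gomory, split, lift-and-project and multi-row intersection cuts. We measure a branch-and-cut proof by the total number of terms in its disjunctions. We allow no new variables, and each branch adds one linear inequality. By "exponential" we mean exponential in a fixed positive power of the input size. There are three results.

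1. If implicational logic cuts are used only in branch and bound on single variables, valid cuts can replace them. The proof grows by a factor linear in the number of units (Theorem 1).
2. On certain networks, premiere cuts and general split branching give a proof of linear size, while every proof with valid cuts alone is exponential. Variable branching with all implicational logic cuts is exponential there too, so the logical and numerical methods succeed only together (Theorem 2).
3. On other networks, proofs remain exponential when all linear logic cuts are given free, even if branches may be arbitrary polyhedra (Theorem 3). An algorithm generating every logic cut, as asked for in [10], would therefore not guarantee short proofs.

The closest lower bounds are those of Pudlák [13] for Chvátal–Gomory cuts, Dash [6] for split cuts, and Gläser and Pfetsch [9] for split branching. They concern infeasible pure integer systems. Such systems are trivial in our model, since "some constraint is violated" is a disjunction with few terms. Dadush and Tiwari [5] give a compact mixed integer example for branching without cuts, and Basu et al. [2] compare branching with valid cuts. We know of no earlier separation of logic cuts from valid disjunctive cuts.

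Two of our ingredients come from proof complexity. One is that defined variables shorten proofs of the pigeonhole principle [4], and that constraints which merely preserve satisfiability or optimality can supply definitions [3, 11]. The other is the lifting method of Garg, Göös, Kamath and Sokolov [8], as simplified in [7, 12]. Our main addition to that method is to treat an inference with arbitrarily many terms as a single step. This is possible because the relevant term depends only on the integer variables.

Section 2 illustrates the source of the gain, and Section 3 gives definitions. Section 4 proves the simulation. Section 5 builds the separating networks and their short proofs. Section 6 develops the lower bound, which Sections 7 and 8 apply. The last section lists open problems.

## 2 Illustration of the Gain

Suppose units 1 and 2 each produce a stream that can go only to a shared unit 3. Let $Z_i$ be the operating level of unit $i$, and let $y_i=1$ if it is built. The constraints are

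$$Z_3=Z_1+Z_2,\qquad 0\le Z_1\le y_1,\qquad 0\le Z_2\le y_2,\qquad Z_3\le 2y_3 .$$

Unit 3 is useless without a supplier, and a supplier is useless without unit 3. This yields the logic cuts

$$y_1\le y_3,\qquad y_2\le y_3,\qquad y_3\le y_1+y_2 .$$

Together they say that $y_3=y_1\vee y_2$. A nonlinear function of $y_1$ and $y_2$ has become a variable of the model. With many shared units, one can branch on the number of such disjunctions that are true.

A valid cut has no such access to $y_1\vee y_2$. It must allow $y_3=1$ whatever $y_1$ and $y_2$ are, and $Z_3$ only repeats a linear expression. We will show that this difference can have exponential consequences.

## 3 Definition of a Branch-and-Cut Proof

Following [10], a *processing network* is an acyclic directed graph whose nodes are *structural nodes* and $p$ *units*. All sources and sinks are units. A *flow* is a nonnegative vector $(q,Z)$ of arc flows and unit levels. It is conserved at structural nodes, and each arc entering or leaving unit $i$ carries a prescribed positive multiple of $Z_i$. The design problem is

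$$\max\ \pi=cq-dy\quad\text{s.t.}\quad (q,Z)\text{ is a flow},\quad Z_i\le M_iy_i\ \ \forall i,\quad y\in\{0,1\}^p, \tag{1}$$

where $d\ge0$. Its LP relaxation is a nonempty polytope. We write $y(J)$ and $Z(J)$ for sums over a set $J$ of units.

A *logic cut* is a restriction on $y$ that preserves, for every $d\geq 0$ and every feasible flow, the best profit attainable with that flow. This restates the projected epigraph definition of [10]. Call $y$ *essential* if it indicates the support of $Z$ in some feasible solution. The support is a cheapest $y$ for its flow, and the only cheapest one when $d>0$. So a restriction is a logic cut exactly when it admits every essential vector.

Say that $J$ *blocks* $i$ if every flow with $Z(J)=0$ has $Z_i=0$. Then

$$y_i\le y(J) \tag{2}$$

is a logic cut, which we call *implicational*. It is a *premiere cut* if $J$ consists of all units that reach a given input of $i$, or all units reached from a given output of $i$, by paths containing no other unit.

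A *disjunction* is a finite list of polyhedra in $y$-space, its *terms*, whose union contains $\{0,1\}^p$. A *proof* of the bound $\pi\le\beta$ is a tree. The root starts with the LP relaxation and, if desired, the cutoff $\pi\ge\beta$. Two operations are available at a node with current polytope $P$.

* *Cut.* Add an inequality in $(q,Z,y)$ that holds on $P\cap K$ for every term $K$ of some disjunction. This may be repeated.
* *Branch.* Create one child $P\cap K$ for each term $K$ of a disjunction. Unless stated otherwise, branching terms are halfspaces.

The bound must hold on the final polytope of every leaf. The *size* of the proof is the number of terms, summed over all cuts and branchings.

Thus a split cut costs 2, and an intersection cut from a lattice-free polyhedron with $k$ facets costs $k$. A cut derived from any partial branching tree with $k$ leaves also costs $k$. Cuts may be local, their coefficients and rank are unrestricted, and there is no charge for verifying that the terms cover $\{0,1\}^p$.

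We use Farkas' lemma in the following form. Suppose a linear system includes the LP relaxation. Then an affine function that is nonnegative on its solution set is a nonnegative combination of its constraints plus a nonnegative constant. Since the relaxation is a nonempty polytope, this holds even if the system is infeasible.

## 4 Simulating Logic Cuts

We first show that variable branching extracts at most a polynomial gain from implicational cuts. We lift inequalities from faces, as is done in [2] to simulate ordinary variable branching.

**Lemma 1** *Let $f,g$ be affine, with $g\ge0$ on a polytope $P$. If $f\ge0$ at all points of $P$ where $g=0$, then $f+\lambda g\ge0$ on $P$ for all sufficiently large $\lambda$.*

*Proof.* This is true at each of the finitely many vertices. ∎

**Theorem 1** *Suppose that, after any implicational logic cuts are added to (1), a variable-branching tree with $L$ leaves and no other cuts proves $\pi\le\beta$. Then $\pi\le\beta$ has a proof from (1) alone of size at most $(4p+3)L$.*

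*Proof.* The cutoff does not affect whether $\pi\le\beta$ holds at a leaf, so we ignore it. Consider a leaf that fixes the units in $I_0$ to 0 and those in $I_1$ to 1. Call $C$ *admissible for $i$* if $C\cup I_0$ blocks $i$. Consider the inequalities

$$Z_i\le M_i\,y(C)\qquad(C\text{ admissible for }i), \tag{3}$$

$$y(C)\ge1\qquad(C\text{ admissible for some }i\in I_1). \tag{4}$$

*Claim.* The LP relaxation of (1), together with $Z(I_0)=0$, (3) and (4), implies $\pi\le\beta$.

*Proof of claim.* Given a solution, let $y_i'$ be the minimum of $y(C)$ over the sets admissible for $i$. Since $\{i\}$ is admissible for $i$, we have $y'\le y$. For $i\in I_0$ the empty set is admissible, so $y_i'=0$. By (4), $y'_i=1$ on $I_1$, and by (3), $Z_i\le M_iy_i'$.

If $J$ blocks $i$, a union of sets admissible for the members of $J$ is admissible for $i$. Hence $y'$ satisfies (2). So $(q,Z,y')$ is feasible at the leaf, and $cq-dy\le cq-dy'\le\beta$. This proves the claim.

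The inequalities (3) and (4) involve only $(Z,y)$. By Farkas' lemma and Carathéodory's theorem, we can select at most $2p+1$ of them that suffice for the claim.

Draw every 0-branch on the left, and process the leaves from left to right. For each leaf we derive at the root a cut

$$\pi\le\beta+\lambda Z(I_0). \tag{5}$$

When $Z(I_0)=0$, each selected inequality (3) holds on both terms of $y(C)\le0\ \vee\ y(C)\ge1$. By Lemma 1 it becomes a split cut once a multiple of $Z(I_0)$ is added to its right side. Add these cuts.

Next form a disjunction with a term $y(C)\le0$ for each selected inequality (4), and a last term in which all the selected inequalities (4) hold. Suppose $Z(I_0)=0$. In the last term, $\pi\le\beta$ by the claim. In any other term, $Z_i=0$ for some $i\in I_1$. Go to the node where the path to our leaf branches on $y_i$, take the 0-branch, and then follow 1-branches. This reaches an earlier leaf whose set of zeros lies in $I_0\cup\{i\}$, and its cut (5) gives $\pi\le\beta$. By Lemma 1, (5) is therefore a cut for large $\lambda$.

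Each leaf uses at most $2(2p+1)+1$ terms. The last leaf has $I_0=\emptyset$, so its cut is $\pi\le\beta$. ∎

The theorem covers symbolic propagation of the cuts (2), since the LP containing them enforces every fixing that propagation makes.

## 5 Networks That Logic Cuts Make Easy

Let $n=2^r-1$ with $r\ge2$, and let $m=2n^4$. We start from a logical description of $n$ plants and $n+1$ products $a\in\{0,1\}^r$. Plant $j$ has binary options $u_{j1},\dots,u_{jr}$ and makes the product they spell. The variable $V_{aj}$ asserts that one of the first $j$ plants makes $a$.

The *literals* are the $V_{aj}$ and the propositions $u_{ji}^c$, meaning $u_{ji}=c$, for $c=0,1$. The *rules* are

$$V_{aj}\ \Rightarrow\ u_{ji}^{a_i}\vee V_{a,j-1}\qquad\text{for all }a,j,i, \tag{6}$$

with $V_{a0}$ omitted. They prevent all the $V_{an}$ from being true at once. Let $N$ be the number of variables and $N'$ the number of literals.

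The network $\mathcal N_n$ has the following units, where $k$ ranges over $[m]=\{1,\dots,m\}$.

* A unit $e(v,k)$ for each variable $v$. We write $e(\ell,k)$ for $e(v,k)$ when $\ell$ is a literal of $v$.
* Units $t(\ell,k)$ and $o(\ell,k)$ for each literal $\ell$.
* A *market* $g(\Gamma)$ for each *group* $\Gamma$. The groups are the *selectors* $\{e(v,k):k\in[m]\}$ and the *pairs* $\{t(u_{ji}^0,k),t(u_{ji}^1,k)\}$.
* A final unit $s$ and a sink $\sigma$.

Their levels are related by

$$Z_{o(\ell,k)}=Z_{e(\ell,k)}+Z_{t(\ell,k)},\qquad Z_{g(\Gamma)}=Z(\Gamma), \tag{7}$$

$$Z_{t(v,k)}\le Z_{e(v,k)}+Z_{o(\ell',k')}+Z_{o(\ell'',k'')}, \tag{8}$$

$$Z_s\le Z_{o(V_{an},k)}. \tag{9}$$

We impose (8) for every rule $v\Rightarrow\ell'\vee\ell''$ and all $k,k',k''$, dropping the last term when $j=1$. We impose (9) for all $a,k$. The intention is that each selector leaves one unit $e(v,k)$ unbuilt, and that copy $k$ then carries the value of $v$.

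Each relation is one structural node. It receives a separate output from each unit on the right and feeds a separate input of each unit on the left, with the coefficients as rates. For an inequality, the surplus leaves on an *overflow arc* to a common collector node. The markets and $s$ each have one output, of rate 1, to the collector, which feeds $\sigma$. The network is acyclic because material moves only toward larger $j$.

The capacities are 1 for $e$, $t$ and $s$, 2 for $o$, and $|\Gamma|-1$ for $g(\Gamma)$. The capacity of $\sigma$ is $m$ times the number of arcs, which is never exceeded.

Put $R=8p$ and $D=R+p$. Members of groups have fixed charge $D$, and all other units have fixed charge 1. The revenue per unit of output is $2D$ for a selector's market, $D$ for a pair's market, and $R$ for $s$. There are no other costs or revenues.

Let $G=ND(m-1)$. Since $Z_{g(\Gamma)}\le\min\{|\Gamma|-1,\ y(\Gamma)\}$, every point of the LP relaxation satisfies

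$$\pi\le G+RZ_s-D\sum_{\text{selectors}}|y(\Gamma)-(m-1)|-D\sum_{\text{pairs}}\max\{0,\ y(\Gamma)-1\}. \tag{10}$$

One feasible design runs $e(v,k)$ and $o(\ell,k)$ at level 1 for all $k\ge2$, and otherwise builds only the selectors' markets and $\sigma$. Its profit is

$$z^*=G-N-N'(m-1)-1,\qquad\text{and}\qquad 0<G-p\le z^*<G .$$

The premiere cuts include (8) and (9) with $Z$ replaced by $y$. As in Section 2, they also include

$$y_{e(\ell,k)}\le y_{o(\ell,k)}\le y_{e(\ell,k)}+y_{t(\ell,k)}. \tag{11}$$

**Lemma 2** *When the premiere cuts are added to $\mathcal N_n$, the bound $\pi\le z^*$ has a proof of size linear in the number of arcs. The proof uses only branching on splits with coefficients $0,\pm1$. In particular, $z^*$ is the optimal value.*

*Proof.* To *establish* an integral inequality, we branch on it and its integer negation, dispose of the negation, and continue in the other child.

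First establish $y_\sigma=1$. If $y_\sigma=0$, there is no revenue and $\pi\le0$. Next establish $y(\Gamma)=m-1$ for each selector and $y(\Gamma)\le1$ for each pair. In each negation, (10) gives $\pi\le G+R-D\le z^*$.

Now establish $y_s=1$. Suppose $y_s=0$. A selector and its market contribute at most $D(m-1)-1$, and a pair and its market at most 0. By (11) the units $o$ cost at least $N'(m-1)$, and $\sigma$ costs 1. Thus $\pi\le z^*$.

Define

$$Y_\ell=\sum_k y_{o(\ell,k)}-(m-1).$$

The current LP implies $0\le Y_\ell\le1$ and $Y_{V_{an}}=1$. If we also fix $y_{e(\ell,k)}=0$, then the rest of that selector equals 1, and (11) gives

$$Y_\ell=y_{o(\ell,k)}\le y_{t(\ell,k)}. \tag{12}$$

For every rule and every option, establish

$$Y_v\le Y_{\ell'}+Y_{\ell''},\qquad Y_{u^0_{ji}}+Y_{u^1_{ji}}\le1, \tag{13}$$

where $Y_{V_{a0}}=0$. To dispose of a negation, use variable branching to locate the unbuilt unit in each of the at most three selectors involved. Then (12), with the premiere cut from (8) or the inequality for a pair, makes the LP infeasible. This takes $O(m^3)$ branches for each inequality (13).

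Finally establish $\sum_aY_{V_{aj}}\le j$ for $j=1,\dots,n$ in turn. In the negation, branch on $Y_{u^1_{ji}}\le0\ \vee\ Y_{u^1_{ji}}\ge1$ for $i=1,\dots,r$. Each of the $2^r$ outcomes spells a product $a^*$. For $a\ne a^*$, some literal $u_{ji}^{a_i}$ has $Y=0$, so (13) gives $Y_{V_{aj}}\le Y_{V_{a,j-1}}$. Hence

$$\sum_aY_{V_{aj}}\le1+\sum_aY_{V_{a,j-1}}\le j,$$

and the negation is infeasible.

For $j=n$ we have established $n+1\le n$, so the remaining node is infeasible. The total size is $O(n^2rm^3)$, which is the order of the number of relations (8). ∎

## 6 A Lower Bound for Branch-and-Cut

We now give conditions under which no short proof exists. They apply to any family of mixed 0-1 programs, indexed by $n$, whose LP relaxations are nonempty polytopes and whose number $\Delta$ of variables is polynomial in $n$. Throughout, $n$ is sufficiently large, and

$$\kappa=n^4,\qquad m=2\kappa,\qquad H=\lfloor\sqrt{n/6}\rfloor,\qquad w=2H^2\le n/3 .$$

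Let $\mathcal V$ be a set of $N\le4n^2$ logical variables, and let $\mathcal U\subseteq\mathcal V$. A *pointer* is a vector $x\in[m]^{\mathcal V}$, and a *table* is a 0-1 matrix $b$ indexed by $\mathcal V\times[m]$. Together they determine the assignment $b[x]$ that gives $v$ the value $b_{v,x_v}$. Let $b^{\mathcal U}$ denote the rows of $b$ in $\mathcal U$.

Suppose each pair $(x,b)$ is assigned a *test point* in the space of the program, not necessarily feasible. Suppose also that certain partial assignments to $\mathcal V$ are declared *consistent*. These include the empty assignment and are closed under restriction. We require three properties.

**(A)** The test point is a function of $x$ plus a function of $b$. Its $y$-part is a 0-1 vector that depends only on $x$ and $b^{\mathcal U}$.

**(B)** The LP relaxation has a description in which each inequality has an associated set of at most three logical variables. If a test point violates the inequality, $b[x]$ is inconsistent on that set.

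**(C)** For each consistent $\rho$ on at most $n/3$ variables, there is an assignment $u$ to all of $\mathcal U$ that agrees with $\rho$ and has the following property. Every set of at most $2n/3$ variables has a consistent assignment that agrees with both $\rho$ and $u$.

Two assignments *agree* if they coincide where both are defined. The order of quantifiers in (C) matters: all of $u$ is fixed before the set of variables is named.

We identify test points with pairs $(x,b)$. A *triangle* is a set $\{(x,b):\varphi(x)+\psi(b)<0\}$, for arbitrary real functions $\varphi,\psi$. There are finitely many test points, so the complement of a triangle is a triangle. By (A), the violators of any linear inequality form a triangle.

A set $T$ is *safe* on a rectangle $X\times B$ if there are sets $I(x)$, each of at most $w$ variables, such that $b[x]$ is inconsistent on $I(x)$ for all $(x,b)\in T\cap(X\times B)$. An inequality is safe if its set of violators is. Safety passes to subsets of $T$ and to subrectangles.

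Put $Q=(2mN+1)^w$, and for $h=0,\dots,H$ put

$$\delta_h=4^{-H(H-h)},\qquad \eta_h=(4^HQ)^{-(H-h)} .$$

A set $X$ of pointers is a *bundle of level $h$ with core $I$* if

* its members all agree on $I$,
* for each $J\subseteq\mathcal V\setminus I$, at most $\kappa^{-|J|}|X|$ members share any one value of $x_J$, and
* $\kappa^{|I|}|X|\ge\delta_hm^N$.

Since $|X|\le m^{N-|I|}$ and $\delta_h\ge2^{-w}$, the core has at most $w$ variables.

A *cell of level $h$* is a rectangle $X\times B$ in which $X$ is such a bundle, $B$ contains at least a fraction $\eta_h$ of all tables, and $b[x]$ restricts to one and the same consistent assignment on the core. The set of all test points is a cell of level $H$ with empty core.

The next lemma extends the full range lemma of [12]. It allows the set of variables to depend on part of the table.

**Lemma 3** *Let $X\times B$ be obtained from a cell by deleting at most half its pointers and at most half its tables. Let $J(x,b^{\mathcal U})$ be any sets of at most $2w$ variables. Then $b[x]$ is consistent on $J(x,b^{\mathcal U})$ for some $(x,b)\in X\times B$.*

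*Proof.* Let $I$ be the core, $\rho$ its assignment, and $F=\mathcal V\setminus I$. Take $u$ from (C). For each $x$ and $b^{\mathcal U}$, choose a total assignment $z(x,b^{\mathcal U})$ that extends $\rho$ and $u$ and is consistent on $J(x,b^{\mathcal U})$.

If the lemma fails, every $b\in B$ has the following property:

$$b[x]\text{ differs from }z(x,b^{\mathcal U})\text{ somewhere on }F,\quad\text{for all }x\in X. \tag{14}$$

We bound the probability of (14) for a uniformly random table.

Fix $b^{\mathcal U}$. A pointer $x$ for which $b[x]$ differs from $u$ on $F\cap\mathcal U$ imposes no further condition. Any other $x$ imposes one clause on the entries $b_{v,x_v}$ with $v\in F\setminus\mathcal U$.

Making all literals negative cannot decrease the number of solutions of a set of clauses, provided no clause contains a variable twice. To see this, change one variable at a time, and fix the values of the others. Consider the clauses not yet satisfied. If there are none, or if one of them omits the variable, nothing changes. Otherwise at most one value of the variable works before the change, and exactly one works after it.

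Let $z^\circ$ equal $u$ on $\mathcal U$ and 1 elsewhere. *Mark* the entry $(v,k)$ if $b_{vk}=z^\circ_v$, and call $x$ *marked* if $(v,x_v)$ is marked for all $v\in F$. By the last two paragraphs, the probability of (14) is at most the probability that no $x\in X$ is marked. Entries are marked independently with probability $1/2$.

Suppose instead that they are marked with probability $\theta=N/\kappa$, and let $M$ count the marked pointers in $X$. For independent uniform $x,x'\in X$,

$$\frac{\mathbb E M^2}{(\mathbb E M)^2}=\mathbb E\,\theta^{-|\{v\in F:\ x_v=x'_v\}|}\le\sum_{J\subseteq F}2\kappa^{-|J|}\theta^{-|J|}\le2\Bigl(1+\frac1N\Bigr)^N<6 .$$

The factor 2 accounts for the deleted pointers. By the Cauchy–Schwarz inequality, $M>0$ with probability at least $1/6$.

The union of $\tau=\lfloor n^2/8\rfloor$ independent such markings marks each entry with probability at most $\tau\theta\le1/2$. So (14) has probability at most $(5/6)^\tau$. But $B$ has density at least $\eta_0/2=2^{-O(n^{3/2}\log n)}$, which is larger. This is a contradiction. ∎

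The following is a form of the triangle lemma of [7, 8].

**Lemma 4** *Let $X\times B$ lie in a cell $X^*\times B^*$ of level $h+1$. Let $T$ be a triangle such that $T\cap(X\times B)$ contains no cell of level $h$. Then $T$ can be made safe by deleting at most $4^{-H}|X^*|$ pointers and $4^{-H}|B^*|$ tables from $X\times B$.*

*Proof.* Let $T$ be given by $\varphi$ and $\psi$. Keep $x\in X$ if it belongs to a level-$h$ bundle $X_x\subseteq X$ on which it maximizes $\varphi$. Let $I(x)$ be the core of that bundle.

Let $X_0$ be the set of deleted pointers, and suppose $|X_0|>4^{-H}|X^*|$. Choose $I$ and a set $X'\subseteq X_0$ that is constant on $I$ so as to maximize $\kappa^{|I|}|X'|$. Taking $X_0$ itself, with the core of $X^*$, shows that the maximum is at least $\delta_hm^N$. By maximality, $X'$ is a bundle of level $h$. Its member with largest $\varphi$ would have been kept, a contradiction.

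A *pattern* prescribes the values of at most $w$ table entries. There are at most $Q$ patterns. For each pattern, delete a matching table $b\in B$ if the set

$$\{b'\in B:\ b'\text{ matches the pattern and }\psi(b')\le\psi(b)\} \tag{15}$$

has density below $\eta_h$. Here $B$ always means the set before these deletions. All tables deleted for one pattern lie in the set (15) of the one among them with largest $\psi$. So the deleted tables have total density at most $Q\eta_h=4^{-H}\eta_{h+1}$.

Suppose a surviving pair $(x,b)\in T$ has $b[x]$ consistent on $I(x)$. Take the pattern formed by the entries $b_{v,x_v}$ for $v\in I(x)$. The product of $X_x$ with the set (15) is then a cell of level $h$ in $T\cap(X\times B)$, contrary to hypothesis. ∎

We now follow one path through a proof. The idea of recursing only into the smaller subtrees appears in [9].

**Lemma 5** *Assume (A), (B) and (C), and suppose every test point has $\pi>\beta$. Then every proof of $\pi\le\beta$ has size at least $2^H$. If $\mathcal U=\emptyset$, this holds even when branching terms are arbitrary polyhedra.*

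*Proof.* Suppose a proof has size less than $2^H$.

*Claim.* Let $0\le h\le H$. If the subtree at a node has fewer than $2^h$ leaves, then the constraints with which the node starts are not all safe on any one cell of level $h$.

The root contradicts the claim for $h=H$. Its LP constraints are safe on the whole space by (B), and no test point violates the cutoff. So it suffices to prove the claim.

*Proof of claim.* The case $h=0$ is vacuous. Let $h\ge1$, assume the claim for $h-1$, and suppose a node and a level-$h$ cell violate it. We descend from this node to a leaf. On the way we shrink the cell by Lemma 4, so that all current constraints stay safe on the current rectangle.

We repeatedly use the following step.

> (∗) Let $T$ be a triangle. Suppose that for each 0-1 vector $y$ there are two safe sets covering the points of $T$ with that $y$-part. Then one application of Lemma 4 makes $T$ safe.

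To justify (∗), note that by (A) the two sets are determined by $x$ and $b^{\mathcal U}$. Let $J(x,b^{\mathcal U})$ be the union of their sets $I(x)$. At every point of $T$ in the current rectangle, $b[x]$ is inconsistent on $J(x,b^{\mathcal U})$. By Lemma 3 these points contain no cell, so Lemma 4 applies.

*Linear combinations.* A point that violates the sum of two inequalities violates one of them. By Carathéodory's theorem, a nonnegative combination of the current constraints needs at most $\Delta+1$ of them. So it can be made safe in at most $\Delta$ steps.

*Cuts.* Let $f\ge0$ be a cut. For each term $K$, Farkas' lemma gives $f=g_K+f_K$. Here $g_K$ is a nonnegative combination of the current constraints, and $f_K$ is an affine function of $y$ that is nonnegative on $K$. Make every inequality $g_K\ge0$ safe. Given $y$, choose a term $K$ containing it. A test point with this $y$-part and $f<0$ has $g_K<0$. So (∗) makes the cut safe.

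*Branching.* Let $T_1,\dots,T_k$ be the sets of test points in the terms, where child 1 has the most leaves. These sets are triangles. For halfspaces this follows from (A). If $\mathcal U=\emptyset$, it holds for arbitrary terms, since membership depends only on $x$.

For $i\ge2$, child $i$ has fewer than $2^{h-1}$ leaves. All its constraints would be safe on any cell contained in both $T_i$ and the current rectangle. By induction there is no such cell of level $h-1$, so Lemma 4 makes $T_i$ safe. Every 0-1 vector outside the first term lies in another term. Hence (∗) makes the complement of $T_1$ safe. The new constraints of child 1 are now safe, and we move to that child.

*The leaf.* At the leaf, $\beta-\pi$ is a nonnegative combination of constraints plus a nonnegative constant. Make $\pi\le\beta$ safe.

Since the proof has fewer than $2^H$ terms, we have applied Lemma 4 at most $2^H(\Delta+1)\le4^H/2$ times. At least half the pointers and half the tables of the original cell remain. Every remaining point violates the safe inequality $\pi\le\beta$, so $b[x]$ is always inconsistent on its set $I(x)$. This contradicts Lemma 3. ∎

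## 7 Separating Logic Cuts from Valid Cuts

We now apply Lemma 5 to the networks of Section 5.

**Theorem 2** *The acyclic network $\mathcal N_n$ has $p=O(n^6)$ units, polynomially many arcs, positive fixed charges, and polynomially bounded integer data. For all sufficiently large $n=2^r-1$, the following hold, where $z^*$ is its optimal value and $H=\lfloor\sqrt{n/6}\rfloor$.*

*(a) With the premiere cuts, $\pi\le z^*$ has a split-branching proof of size linear in the number of arcs.*

*(b) Without logic cuts, every proof of even the weaker bound $\pi\le z^*+p$, using arbitrary disjunctive cuts and halfspace branching, has size at least $2^H$.*

*(c) With all implicational logic cuts and no other cuts, every variable-branching proof of that bound has at least $2^H/(4p+3)$ leaves.*

*(d) Without logic cuts, the Sherali–Adams relaxation of level $\lfloor n/2\rfloor$ has value greater than $z^*+p$.*

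*Proof.* Part (a) is Lemma 2, and (c) follows from (b) and Theorem 1.

For (b), let $\mathcal V$ be the variables of (6), and let $\mathcal U$ be the options. Write $[\cdot]$ for the truth value of a statement. Define the test point of $(x,b)$ by

$$Z_{e(v,k)}=y_{e(v,k)}=[x_v\ne k],\qquad Z_{t(u_{ji}^c,k)}=y_{t(u_{ji}^c,k)}=[b_{u_{ji},k}=c],$$

$$Z_{t(V_{aj},k)}=b_{V_{aj},k},\qquad Z_s=1 .$$

Set all other $y_i$ to 1. The remaining levels and arc flows are determined by the network's linear equations, and overflows may come out negative. Property (A) holds, and every test point has $\pi\ge G+R-p>z^*+p$.

Call a partial assignment consistent if there is a partial one-to-one map $\mu$ from products to plants such that

* for each assigned $V_{aj}$, the plant $\mu(a)$ is defined and the value is $[\mu(a)\le j]$, and
* each assigned $u_{ji}$ with $j=\mu(a)$ has the value $a_i$.

Such an assignment falsifies no rule (6) and gives no $V_{an}$ the value 0.

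For (B), omit the nonnegativity constraints on $Z_\sigma$ and its input arc, which follow from the others. The only remaining constraints a test point can violate are (8) and (9). If (8) fails, its right side is 0 and its left side is 1. The indices $k,k',k''$ are then those chosen by $x$, and $b[x]$ falsifies the rule. If (9) fails, $b[x]$ gives $V_{an}$ the value 0.

For (C), take a witness $\mu$ for $\rho$ and retain only the products that occur in $\rho$. There are at most $n/3$ of them. Let $u$ spell $a$ at plant $\mu(a)$, and let it extend $\rho$ arbitrarily at the other plants.

Now take $J$ with $|J|\le2n/3$. Extend $\mu$ to the new products occurring in $J$, using distinct plants that are unmatched and have no option in $J$. There are enough plants, since each variable of $J$ either demands one plant or excludes one. Assign the variables $V_{aj}$ in $J$ by the extended map and the options by $u$. This assignment is consistent and agrees with $\rho$ and $u$. Lemma 5 now gives (b).

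For (d), recall that level $k$ of [14] multiplies each constraint by products of $k$ factors $y_i$ or $1-y_i$, and then linearizes. Consider a random point with 0-1 $y$-part. The expectations of its monomials are feasible at level $k$ if every constraint holds in expectation, conditional on any values of any $k$ binary variables.

Choose all options uniformly at random, and give each $V_{aj}$ its true meaning. Fill row $v$ of $b$ with the value of $v$, fix any $x$, and take the test point with $Z_s$ lowered to $1/4$. Then (8) always holds, and only (9) needs checking. Conditioning on $\lfloor n/2\rfloor$ binary variables leaves at least $n/2$ plants uniformly random. Each product is therefore made with conditional probability at least

$$1-\Bigl(1-\frac1{n+1}\Bigr)^{n/2}\ge1-e^{-3/8}>\frac14 .$$

So (9) holds in conditional expectation. The profit is at least $G+R/4-p=G+p>z^*+p$. ∎

Some restriction on new variables is necessary in (b). One could otherwise introduce a binary copy $y'\le y$ with $Z_i\le M_iy'_i$, impose the premiere cuts on the copy, and repeat the proof of Lemma 2.

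## 8 A Limit on Logic Cuts

By Section 3, the strongest set of linear logic cuts confines $y$ to the convex hull of the essential vectors. Even this does not always give a short proof.

**Theorem 3** *There are acyclic processing networks of size polynomial in $n$, with positive fixed charges and polynomially bounded integer data, that have the following property for all sufficiently large $n$. After $y$ is confined to the convex hull of the essential vectors, every proof of the optimal value has size at least $2^{\lfloor\sqrt{n/6}\rfloor}$, even if branching terms are arbitrary polyhedra.*

*Proof.* Number the products $a=1,\dots,n+1$ and the plants $j=1,\dots,n$. Let $W_{aj}$ be the production of $a$ at plant $j$, and let $V_{aj}$ be its cumulative production. Let $S_{aj}$, for $a\ge0$, be the spare capacity of plant $j$ after the first $a$ products. These $N=3n^2+4n$ variables are subject to

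$$V_{aj}\le V_{a,j-1}+W_{aj},\qquad S_{aj}+W_{aj}\le S_{a-1,j}, \tag{16}$$

with $V_{a0}$ omitted.

Create units $e(v,k)$ and $t(v,k)$ for each variable, together with the selectors' markets, $s$ and $\sigma$, as in Section 5. For each inequality (16) and each choice of indices $k_v$ for its variables, form a relation as follows. Replace each variable $v$ by $Z_{t(v,k_v)}$, and add $2Z_{e(v,k_v)}$ to the right side for each of them. Also impose

$$Z_s\le Z_{t(V_{an},k)}+Z_{e(V_{an},k)}\qquad\text{for all }a,k .$$

These relations define an acyclic network as before. Use the same capacities, charges and revenues, except that now $R=2p(n+1)$ and $D=R+p$. Inequality (10) remains true, with no pairs.

Consider a feasible solution. If some selector has $y(\Gamma)\ne m-1$, then $\pi\le G$ by (10). Otherwise each $v$ has an unbuilt unit $e(v,k_v)$, and the levels $Z_{t(v,k_v)}$ satisfy (16) and $Z_s\le V_{an}$. Summing gives

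$$(n+1)Z_s\le\sum_{a,j}W_{aj}\le\sum_jS_{0j}\le n .$$

So the optimal value is at most $G+R-2p$.

Take $\mathcal U=\emptyset$. The test point has $Z_{e(v,k)}=y_{e(v,k)}=[x_v\ne k]$, $Z_{t(v,k)}=b_{vk}$ and $Z_s=1$, with all other $y_i=1$. Property (A) holds. The profit is at least $G+R-p$, which exceeds the optimal value.

The $y$-part of each test point is essential. To see this, let $\varepsilon=1/(n+2)$. Run the built units $e$ at level 1 and $s$ at level $\varepsilon$. Run every copy of $W_{aj}$, $V_{aj}$ and $S_{aj}$ at level $\varepsilon$, $j\varepsilon$ and $1-a\varepsilon$, respectively. This is feasible, and every built unit has positive level. Hence no test point violates any of the added logic cuts.

Call a partial assignment consistent if it arises from a partial matching $\mu$ of products and plants by

$$W_{aj}=[\mu(a)=j],\qquad V_{aj}=[\mu(a)\le j],\qquad S_{aj}=[\mu^{-1}(j)>a].$$

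Here $\mu(a)$ must be defined for each assigned $W_{aj}$ or $V_{aj}$, and $\mu^{-1}(j)$ for each assigned $S_{aj}$. A consistent assignment violates no inequality (16) and sets no $V_{an}$ to 0.

A relation can fail at a test point only if all its $e$-terms vanish. In that case $b[x]$ violates (16) or sets some $V_{an}$ to 0. This proves (B). Each variable requires at most one matched pair, and any matching with fewer than $n$ pairs can be extended to cover a given product or plant. This proves (C), and Lemma 5 applies. ∎

## 9 Future Research

Our networks were designed for the separation, and Theorem 2 concerns the existence of short proofs rather than the search for them. It would be useful to know whether the effect occurs in industrial networks with shared units. Theorems 1 and 2 suggest where to look. Logic cuts should be kept in the model as inequalities, and the solver should branch on sums of the variables they constrain.

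Two theoretical questions remain. The lower bound in Theorem 2 is $2^{\Omega(p^{1/12})}$, and we do not know whether a separation of order $2^{\Omega(p)}$ is possible. We also do not know whether some family of networks retains the separation when a branch may impose an arbitrary polyhedron at unit cost, as is allowed in Theorem 3.
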